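# Sparse group principal component analysis via seeded double thresholding: minimax rates and computational thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A multi-cellular program can be modelled as a principal component whose $p=GT$ coordinates form $G$ groups of size $T$, with few active groups and few active entries. Xu, Lei and Roeder (2026) proved an error bound for this problem when $T=o(\log G)$, the sparsity radii are bounded and the spike strength $\lambda$ is fixed. We remove all three restrictions, identify the minimax rate, and attain it with an estimator that needs to know neither the sparsity nor $\lambda$. We also quantify how the groups reduce the sample size needed by efficient algorithms. Suppose that about $s$ groups and $k$ entries are active, $T\le G$ and $n\gtrsim\log p$. Then the minimax rate is attained in polynomial time once

$$
n\lambda^4\gtrsim \min\Big\{p,\ \ s^2\log G+\min\Big(s^2T,\ \frac{k^2\log^2(e+T/\log G)}{\log G}\Big)\Big\}.
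$$

This can be smaller than the threshold $k^2\wedge p$ of ordinary sparse PCA by a power of $p$. We give the corresponding condition for running time $e^{O(D)}$, together with a testing lower bound for polynomials of degree $D$. The two thresholds agree up to a constant outside two explicit parameter ranges, and up to a factor $\log^2p$ everywhere.

## 1. Introduction

Single-cell sequencing measures each of $G$ genes in each of $T$ cell types. A multi-cellular program is a direction in which these $p=GT$ measurements vary together from subject to subject. Few genes take part in a given program, and those that do may act in only some cell types. Estimating a program is therefore a principal component problem with two nested levels of sparsity.

Xu, Lei and Roeder (2026) studied this problem in the single-spike model. Their method, SGPCA, inserts a group thresholding step and an entry thresholding step into power iteration. They assume that the group norms and the entries of the loading vector $\mathbf v$ lie in weak-$\ell_r$ balls, with radii that we denote by $m_G$ and $m_E$. Their Theorem 3.1 bounds the squared subspace error by a multiple of

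$$
\Big(\Big(\frac{m_G}{\alpha_n}\Big)^r\wedge G\Big)\alpha_n^2+\Big(\Big(\frac{m_E}{\beta_n}\Big)^r\wedge T\Big(\frac{m_G}{\alpha_n}\Big)^r\Big)\beta_n^2+\frac{\log G}{n}. \tag{1.1}
$$

Here $\alpha_n^2\asymp(\log G)/n$, $\beta_n^2\asymp\log(T|\mathcal G|)/n$, and $\mathcal G$ is the set of groups with norm at least $\alpha_n$. The theorem requires $T=o(\log G)$, bounded radii and a fixed spike strength.

These assumptions exclude the cases in which the groups matter most. Bounded radii force some entry of $\mathbf v$ to be of constant size, so a good starting point can be found without using the groups. Once the signal is spread over $k$ entries, efficient algorithms for ordinary sparse PCA need about $k^2\wedge p$ samples, although about $k$ suffice statistically. It is then natural to ask what the best error is under hierarchical sparsity, and how many samples an efficient algorithm needs to reach it.

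This paper addresses both questions. First, we prove a nonasymptotic oracle inequality for a new double-thresholding estimator, for any group size and spike strength (Theorem 3.1). Under the assumptions of Xu, Lei and Roeder, it yields (1.1) without the middle term, after two iterations. Second, we identify the minimax rate over hierarchical weak-$\ell_r$ classes with growing radii and possibly different exponents at the two levels (Theorems 3.2 and 3.3). Third, we give a sample size that suffices to attain this rate at each computational budget, and a nearly matching low-degree lower bound (Theorems 3.2 and 3.4). For example, with $s$ fully active groups, polynomial time needs only $n\lambda^4\gtrsim s^2(T+\log G)$. Entrywise diagonal thresholding asks for $s^2T^2\log p$.

### 1.1 Other Related Works

Minimax rates for ordinary sparse PCA are due to Vu and Lei (2012), Birnbaum et al. (2013) and Cai, Ma and Wu (2013). Ma (2013) analysed iterative thresholding started from the diagonal method of Johnstone and Lu (2009). We use sample splitting to reduce PCA to a mean estimation problem, an idea taken from Cai, Ma and Wu. Cai, Li and Ma (2021) bound the minimax risk for general constraint sets through metric entropy, without a guarantee on running time. Xiao and Xiao (2024) handle two-level sparsity by a Fantope relaxation.

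Double sparsity has been studied extensively for Gaussian means and linear regression (Abramovich and Grinshtein, 2013; Cai, Zhang and Zhou, 2022; Li, Zhang and Yin, 2022; Zhang et al., 2024). The complexity $s\log(eG/s)+k\log(esT/k)$ comes from that literature. Our thresholding operator is of the form introduced by Abramovich and Grinshtein, and its analysis follows Birgé and Massart (2001).

Evidence for the $k^2$ barrier in ordinary sparse PCA comes from planted clique reductions (Berthet and Rigollet, 2013; Brennan and Bresler, 2019). Ding et al. (2024) and Holtzman, Soffer and Vilenchik (2020) trade time for samples by enumerating small sets of coordinates, called seeds. Ding et al. and d'Orsi et al. (2020) prove low-degree lower bounds. Deshpande and Montanari (2016) and Novikov (2023) improve logarithmic factors near $k^2=p$, and Xu, Wang and Eldar (2025) obtain sample sizes that depend on the energy profile of the spike.

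For structured supports, Wang, Lou and Pananjady (2023) find that path and tree sparsity do not appear to make the computational problem much easier. Our results show that group structure can do so. Seed enumeration and the low-degree method are existing tools. The main new elements here are the two-level seed family and the threshold it attains, which we match from below.

### 1.2 Notation and Organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\mathbf v_S$ for $\mathbf v$ with its entries outside $S$ set to zero. For unit vectors,

$$
d(\mathbf u,\mathbf v)=\|\mathbf u\mathbf u^\top-\mathbf v\mathbf v^\top\|_F^2=2\big(1-\langle\mathbf u,\mathbf v\rangle^2\big).
$$

The constants $c,C$, and those hidden in $\lesssim$ and $\asymp$, may change from line to line. Unless stated otherwise, they depend only on the quantities $K,\kappa,r,r'$ introduced below.

Section 2 describes the estimator, Section 3 states the results, and Section 4 discusses their limits. The proofs are in Appendices A–C.

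## 2. Methodology

We observe

$$
\mathbf x_i=\lambda q_i\mathbf v+\mathbf z_i\in\mathbb R^p,\qquad i\in[n], \tag{2.1}
$$

where $\lambda>0$ and the unit vector $\mathbf v$ are unknown. The coordinates are divided into $G\ge2$ known groups $I_1,\dots,I_G$, each of size $T\ge1$.

### 2.1 Double-Thresholding Algorithm

Let $\varphi_N(j)=j\log(eN/j)$, with $\varphi_N(0)=0$. Define the complexity of a set $S\subseteq[p]$ by

$$
\Delta(S)=\varphi_G\big(\#\{g:S\cap I_g\ne\emptyset\}\big)+\sum_{g=1}^G\varphi_T(|S\cap I_g|).
$$

The double-thresholding operator at level $\eta$ is

$$
\mathtt{dt}(\mathbf y;\eta)=\mathbf y_{\hat S},\qquad \hat S\in\arg\max_{S\subseteq[p]}\{\|\mathbf y_S\|^2-\eta\Delta(S)\}.
$$

It is computed exactly by two rounds of sorting, in $O(p\log p)$ operations.

- *Entry-wise thresholding.* In each group, choose $j\in[T]$ to maximize the sum of the $j$ largest squared entries minus $\eta\varphi_T(j)$. Call this maximum the gain of the group.
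- *Group-wise thresholding.* Choose $i\in\{0,\dots,G\}$ to maximize the sum of the $i$ largest gains minus $\eta\varphi_G(i)$. Keep the selected entries of those $i$ groups.

The algorithm also takes a family $\mathcal F$ of nonempty subsets of $[p]$, the seeds.

> **Algorithm 1: Seeded double thresholding**
>
> **Input:** the data, a seed family $\mathcal F$ and a constant $\kappa$.
>
> 1. **Splitting.** Form disjoint data matrices $\mathbf X_1,\dots,\mathbf X_4$, each with $n_0=\lfloor n/4\rfloor$ rows.
> 2. **Reduced PCA.** For each $F\in\mathcal F$, let $\mathbf u_F$ be a leading right singular vector of the columns of $\mathbf X_1$ indexed by $F$, padded with zeros.
> 3. **Selection.** Let $\mathbf u$ be a vector $\mathbf u_F$ that maximizes $\|\mathbf X_2\mathbf u_F\|$.
> 4. **Two updates.** For $\mathbf X=\mathbf X_3$ and then $\mathbf X=\mathbf X_4$, compute
> $$\hat{\boldsymbol\mu}=\mathtt{dt}\big(n_0^{-1}\mathbf X^\top\mathbf X\mathbf u-\mathbf u;\ \kappa n_0^{-2}\|\mathbf X\mathbf u\|^2\big),$$
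> and replace $\mathbf u$ by $\hat{\boldsymbol\mu}/\|\hat{\boldsymbol\mu}\|$ if $\hat{\boldsymbol\mu}\neq0$.
>
> **Output:** $\hat{\mathbf v}=\mathbf u$.

The selected vector may be almost orthogonal to $\mathbf v$. The first update raises the correlation to a constant, and the second attains the optimal error.

### 2.2 Tuning parameter selection

The constant $\kappa$ only needs to exceed a value determined by the sub-Gaussian parameter of the data. The seed family is determined by a computational budget $D\ge\log(ep)$. Put

$$
L_1=\log(eG),\qquad L_2=\log(e+T/L_1),\qquad b_1=\lceil D/L_1\rceil,\qquad b_2=\lceil D/L_2\rceil .
$$

Let $\mathcal F_D$ consist of

1. the full set $[p]$;
2. all nonempty unions of at most $b_1$ groups;
3. all nonempty sets of at most $b_2$ coordinates that meet at most $b_1$ groups.

Lemma A.2 shows that $|\mathcal F_D|\le e^{9D}$. The running time is thus $e^{9D}\,\mathrm{poly}(n,p)$, which is polynomial for $D=\log(ep)$. No input depends on $\lambda$ or on the sparsity of $\mathbf v$.

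## 3. Statistical Property

**Formal Setup.** We keep the distributional assumption of Xu, Lei and Roeder.

**Condition 3.1.** The variables $q_i$ and $z_{ij}$ in (2.1) are independent, with mean zero and variance one. Each satisfies $\mathbb P(|\cdot|\ge t)\le2e^{-t^2/K^2}$ for all $t>0$.

The effective noise level is

$$
\sigma_n^2=\frac{1+\lambda^2}{n\lambda^4}.
$$

**Hierarchical Sparsity Assumptions.** Call a pair of integers $(s,k)$ *admissible* if $1\le s\le G$ and $s\le k\le sT$. Let $\|\mathbf v_{[g]}\|$ be the $g$th largest group norm of $\mathbf v$, and let $|v_{(j)}|$ be its $j$th largest absolute entry. For admissible $(s,k)$ and $r,r'\in[0,2)$, let $\Theta_{r,r'}(s,k)$ be the set of unit vectors with

$$
\|\mathbf v_{[g]}\|^2\le\frac1s\Big(\frac sg\Big)^{2/r}\ \ (g\in[G]),\qquad v_{(j)}^2\le\frac1k\Big(\frac kj\Big)^{2/r'}\ \ (j\in[p]). \tag{3.1}
$$

These are weak-$\ell_r$ and weak-$\ell_{r'}$ constraints with radii $m_G=s^{1/r-1/2}$ and $m_E=k^{1/r'-1/2}$. For $r=0$, the first constraint means that at most $s$ groups are nonzero. For $r'=0$, the second means that at most $k$ entries are nonzero. Every unit vector has $\|\mathbf v_{[g]}\|^2\le1/g$ and $v_{(j)}^2\le 1/j$, so $\Theta_{0,0}(s,k)\subseteq\Theta_{r,r'}(s,k)$.

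**Key Quantities and Oracle Signal Sets.** For admissible $(s,k)$, write

$$
\Delta(s,k)=s\log\frac{eG}{s}+k\log\frac{esT}{k}.
$$

Let $\rho=r/(2-r)$ and $\rho'=r'/(2-r')$. For $\varepsilon\in(0,1]$, define

$$
s_\varepsilon=\lfloor s\varepsilon^{-\rho}\rfloor\wedge\lfloor k\varepsilon^{-\rho'}\rfloor\wedge G,\qquad k_\varepsilon=\lfloor k\varepsilon^{-\rho'}\rfloor\wedge Ts_\varepsilon .
$$

This pair is admissible, is nonincreasing in $\varepsilon$, and equals $(s,k)$ at $\varepsilon=1$. The oracle set $S_\varepsilon$ consists of the coordinates that are among the $\lfloor k\varepsilon^{-\rho'}\rfloor$ largest entries of $\mathbf v$ and also lie in its $\lfloor s\varepsilon^{-\rho}\rfloor$ largest groups.

**Lemma 3.1.** *For $\mathbf v\in\Theta_{r,r'}(s,k)$, the set $S_\varepsilon$ meets at most $s_\varepsilon$ groups and has at most $k_\varepsilon$ elements. Moreover,*

$$
\|\mathbf v_{S_\varepsilon^c}\|^2\le C\varepsilon,\qquad \Delta(S_\varepsilon)\le\Delta(s_\varepsilon,k_\varepsilon)\le\varepsilon^{-(\rho\vee\rho')}\Delta(s,k).
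$$

The statistical rate will be

$$
\varepsilon_*=\sup\{\varepsilon\in(0,1]:\ \varepsilon\le\sigma_n^2\Delta(s_\varepsilon,k_\varepsilon)\}. \tag{3.2}
$$

By monotonicity, the inequality in (3.2) holds for every $\varepsilon<\varepsilon_*$, and $\varepsilon_*\ge1\wedge\sigma_n^2\Delta(s,k)$. The signal level needed at budget $D$ will be

$$
N_D^+=p\wedge\frac{\big(sL_1+\min\{kL_2,Q\}\big)^2}{D},\qquad Q=\sqrt{sT(sL_1+D)}. \tag{3.3}
$$

### 3.1 Main Results

Throughout, $\kappa\ge\kappa_0$ is fixed, where $\kappa_0$ depends only on $K$. The first result applies to an individual loading vector.

**Theorem 3.1.** *Under Condition 3.1 there are constants $M,C$ with the following property. Let $D\ge1$, $|\mathcal F|\le e^{9D}$ and $n\ge MD$. Suppose that some $F\in\mathcal F$, and some $S_0\subseteq[p]$ with $\|\mathbf v_{S_0^c}\|^2\le1/12$, satisfy*

$$
n\lambda^4\|\mathbf v_F\|^4\ge M(|F|+D),\qquad n\lambda^2\big(1\wedge\lambda^2\|\mathbf v_F\|^2\big)\ge M\Delta(S_0). \tag{3.4}
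$$

*Then for every $t>0$, with probability at least $1-e^{-2D}-e^{-t}$, the output of Algorithm 1 satisfies*

$$
d(\mathbf v,\hat{\mathbf v})\le\min_{S\subseteq[p]}\Big\{6\|\mathbf v_{S^c}\|^2+C\sigma_n^2\big(\Delta(S)+t\big)\Big\}. \tag{3.5}
$$

The main theorem is uniform over the hierarchical class.

**Theorem 3.2.** *Under Condition 3.1 there is a constant $C$ with the following property. Let $(s,k)$ be admissible, and suppose that*

$$
\log(ep)\le D\le n/C,\qquad n\lambda^4\ge C\,(N_D^++D). \tag{3.6}
$$

*Then for every $\mathbf v\in\Theta_{r,r'}(s,k)$, Algorithm 1 with seeds $\mathcal F_D$ satisfies*

$$
d(\mathbf v,\hat{\mathbf v})\le C\varepsilon_*
$$

*with probability at least $1-p^{-2}$.*

**Corollary 3.1.** *Assume the hypotheses of Xu, Lei and Roeder's Theorem 3.1. That is, Condition 3.1 holds, $\lambda$ is fixed, $G\to\infty$, $\log G=o(n)$, $T=o(\log G)$, and the group norms and entries of $\mathbf v$ lie in weak-$\ell_r$ balls of bounded radii, with $0<r<2$. Take the $p$ singletons as seeds. Then Algorithm 1 costs $O(np+p\log p)$ operations in total. For large $n$, with probability at least $1-2G^{-2}$,*

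$$
d(\mathbf v,\hat{\mathbf v})\lesssim\Big(\Big(\frac{m_G}{\alpha_n}\Big)^r\wedge G\Big)\alpha_n^2+\sigma_n^2\log G,\qquad\text{where }\alpha_n^2=\sigma_n^2\log G .
$$

**Interpretation of the error terms.** For exact sparsity, $\varepsilon_*=1\wedge\sigma_n^2\Delta(s,k)$. For $r=r'>0$, Lemma 3.1 gives $\varepsilon_*\le\bar\varepsilon$, where

$$
\bar\varepsilon=\big(\sigma_n^2\Delta(s,k)\big)^{1-r/2}\asymp m_G^r\Big(\sigma_n^2\log\frac{eG}s\Big)^{1-r/2}+m_E^r\Big(\sigma_n^2\log\frac{esT}k\Big)^{1-r/2}.
$$

If $\bar\varepsilon\le1$ and $s\bar\varepsilon^{-\rho}\le\sqrt G$, then $\Delta(s_{\bar\varepsilon},k_{\bar\varepsilon})\gtrsim\bar\varepsilon^{-\rho}\Delta(s,k)$, and hence $\varepsilon_*\asymp\bar\varepsilon$.

The first term is the cost of locating the groups. The second is the cost of locating and estimating entries within them. The factor $\log(T|\mathcal G|)$ in (1.1) has become $\log(esT/k)$, which depends only on the fraction of active entries in the active groups.

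**Interpretation of the sample size.** For $T\le G$ and $D=\log(ep)$ we have $D\asymp L_1$, so

$$
N_D^++D\asymp\min\Big\{p,\ \ s^2\log G+\min\Big(s^2T,\ \frac{k^2L_2^2}{\log G}\Big)\Big\}. \tag{3.7}
$$

The terms $p$, $s^2T$ and $k^2L_2^2/\log G$ correspond to the three types of seed. The last has $\log G$ in the denominator for a simple reason. Within one group, all sets of about $(\log G)/L_2$ entries can be enumerated in polynomial time. Without groups, only sets of bounded size can be.

**Remark 3.1 (A small seed family).** Take $D=\log(ep)$, and use only the singletons, the single groups and $[p]$ as seeds. The conclusion of Theorem 3.2 then holds with $N_D^+$ in (3.6) replaced by $\min\{k^2D,\ s^2(T+D),\ p\}$. This version requires only $G+1$ nontrivial singular vector computations.

### 3.2 Lower Bounds

In this subsection the $q_i$ and $z_{ij}$ are standard Gaussian. The rate $\varepsilon_*$ cannot be improved by any estimator.

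**Theorem 3.3.** *There is an absolute constant $c>0$ such that, for all $n$, $\lambda$, $r$, $r'$ and all admissible $(s,k)$ with $s\ge2$,*

$$
\inf_{\tilde{\mathbf v}}\ \sup_{\mathbf v\in\Theta_{r,r'}(s,k)}\mathbb P_{\mathbf v}\big(d(\mathbf v,\tilde{\mathbf v})\ge c\,\varepsilon_*\big)\ge\frac14 .
$$

We next consider the sample size condition. Define

$$
\Lambda=\log\Big(1+\frac{DG}{s^2}\Big),\qquad N_D^-=\frac1D\bigg(s\Lambda+k\log\Big(1+\frac{\sqrt{sT(s\Lambda+D)}}{k}\Big)\bigg)^2 .
$$

Let $\mathbb P_0$ be the law of the data when $\lambda=0$.

**Theorem 3.4.** *For every admissible $(s,k)$ there is a prior $\pi$ on $\Theta_{0,0}(s,k)$ with the following property. If $1\le D\le n$ and $n\lambda^4\le N_D^-/400$, then every polynomial $f$ of degree at most $D$ in the data satisfies*

$$
\big(\mathbb E_{\mathbf v\sim\pi}\mathbb E_{\mathbf v}f-\mathbb E_0f\big)^2\le\frac{400\,n\lambda^4}{N_D^-}\operatorname{Var}_0(f).
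$$

**Proposition 3.1.** *Let $D\ge\log(ep)$ and $\delta\in(0,1]$. The following hold with absolute constants.*

*(a) For all admissible $(s,k)$, $N_D^+\lesssim\log^2(ep)\,N_D^-$.*

*(b) If $s^2\le DG^{1-\delta}$, then $N_D^+\lesssim\delta^{-2}L_2^2\,N_D^-$.*

*(c) If $s^2\le DG^{1-\delta}$ and $k\notin(Qe^{-\delta L_2},Q)$, then $N_D^+\lesssim\delta^{-4}N_D^-$.*

When $T\lesssim\log G$ we have $L_2\asymp1$, so part (b) already gives agreement up to a constant for every $k$.

**Remark 3.2 (Scope of the computational bound).** Theorem 3.4 is an unconditional statement about polynomial tests. An estimator with $d(\mathbf v,\tilde{\mathbf v})\le1$ yields a test: on $n$ fresh samples $\mathbf X'$, compare $\|\mathbf X'\tilde{\mathbf v}\|^2/n$ with $1+(1\wedge\lambda^2)/4$. By Bernstein's inequality, this comparison errs with probability at most $2e^{-cn(1\wedge\lambda^4)}$. Reading Theorem 3.4 as a barrier for all estimators with running time about $e^D$ requires the low-degree heuristic (Kunisky, Wein and Bandeira, 2019), which we do not prove.

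**Remark 3.3 (Reduction to the individual-sparsity case).** If $T=1$, then $s=k$ and $N_D^+\asymp p\wedge k^2\log^2(ep)/D$. This agrees with the trade-off of Ding et al. (2024). Near $k^2=p$, covariance thresholding saves a further logarithmic factor, and we claim no improvement there.

**Remark 3.4 (Comparison with one-level sparsity).** Let $D=\log(ep)$.

If $T=G$, $s\asymp G^{1/4}$ and $k=sT$, then (3.7) is of order $p^{3/4}$. The threshold for ordinary $k$-sparse PCA is of order $p$.

Now let $T\asymp\log^{10}G$, $k\asymp s\log^2G$ and $s\le G^{1/3}$. The thresholds are as follows.

| Structure assumed | Threshold for $n\lambda^4$ |
|---|---|
| $s$ active groups only | $s^2\log^{10}G$ |
| $k$ active entries only | $s^2\log^5G$ |
| both | $s^2\log^3G\,(\log\log G)^2$ |

By Proposition 3.1, each entry matches its low-degree bound up to a constant for large $G$. Thus the two levels together give a smaller threshold than either level alone.

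## 4. Discussion

Hierarchical sparsity affects accuracy and computation differently. Under exact sparsity it changes the minimax error only through logarithmic factors, replacing $k\log(ep/k)$ by $\Delta(s,k)$. It can lower the sample size needed by efficient algorithms by a power of the dimension. The reason is that one active group may carry a fraction $1/s$ of the signal when no single entry carries more than $1/k$.

Our guarantees concern Algorithm 1, not the original SGPCA iteration. Like the theorem of Xu, Lei and Roeder, they assume one spike, equal group sizes and unit noise variance. A gap of at most $\log^2(ep)$ between $N_D^+$ and $N_D^-$ remains when $s^2>DG^{1-\delta}$ or $Qe^{-\delta L_2}<k<Q$. We have not optimized the constants or studied the method numerically.

## Appendix A: Technical Tools

We use Proposition 2.6.1, Lemma 2.7.7 and Theorems 2.8.1 and 4.6.1 of Vershynin (2018), in the following forms.

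A linear combination of the variables in Condition 3.1 with a unit coefficient vector is sub-Gaussian with parameter $O(K)$. For a unit vector $\mathbf u$, put

$$
a(\mathbf u)=\lambda^2\langle\mathbf u,\mathbf v\rangle^2 .
$$

Then $\langle\mathbf x_i,\mathbf u\rangle/\sqrt{1+a(\mathbf u)}$ is such a combination.

If $(U_i,V_i)$, $i\le N$, are independent pairs of sub-Gaussian variables with parameter $O(K)$, then with probability at least $1-2e^{-t}$,

$$
\Big|\frac1N\sum_{i=1}^N(U_iV_i-\mathbb EU_iV_i)\Big|\le C\Big(\sqrt{\frac tN}+\frac tN\Big). \tag{A.1}
$$

If an $N\times l$ matrix $\mathbf A$ has independent entries as in Condition 3.1, then with probability at least $1-2e^{-t}$,

$$
\|\mathbf A^\top\mathbf A-N\mathbf I\|\le C\big(\sqrt{N(l+t)}+l+t\big). \tag{A.2}
$$

**Lemma A.1.**

*(i) $\Delta(S\cup S')\le\Delta(S)+\Delta(S')$, and $\Delta(S)\ge|S|+1$ for $S\neq\emptyset$.*

*(ii) $\sum_{S\ne\emptyset}e^{-2\Delta(S)}\le1$.*

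*(iii) $\Delta(s,k)$ is coordinatewise nondecreasing on admissible pairs. If $(s,k)$ is admissible, $S$ meets at most $s$ groups and $|S|\le k$, then $\Delta(S)\le\Delta(s,k)$.*

*(iv) $\log(ep)\le\Delta(s,k)\le\min\{sL_1+sT,\ 2(sL_1+kL_2)\}$.*

*Proof.* The function $j\mapsto\varphi_N(j\wedge N)$ is concave, nondecreasing and zero at zero, so it is subadditive. Also $\varphi_N(j)\ge j$ for $j\le N$. This proves (i).

Since $\binom Nj\le e^{\varphi_N(j)}$, the sum in (ii) equals

$$
\sum_{i=1}^G\binom Gie^{-2\varphi_G(i)}\Big(\sum_{j=1}^T\binom Tje^{-2\varphi_T(j)}\Big)^i\le\sum_{i\ge1}e^{-i}\Big(\sum_{j\ge1}e^{-j}\Big)^i\le1 .
$$

For (iii), write $\Delta(s,k)=\varphi_G(s)+\varphi_{sT}(k)$, and note that $\varphi_N(j)$ increases in $N$ and in $j\le N$. If $S$ meets exactly $i$ groups, Jensen's inequality gives $\sum_g\varphi_T(|S\cap I_g|)\le\varphi_{iT}(|S|)$.

For (iv), use $\Delta(s,k)\ge\Delta(1,1)$, $\varphi_G(s)\le sL_1$, $\varphi_{sT}(k)\le sT$ and

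$$
\varphi_{sT}(k)=k\log(eT/L_1)+k\log(sL_1/k)\le2kL_2+sL_1. \qquad\square
$$

**Lemma A.2.** *If $D\ge\log(ep)$, then $|\mathcal F_D|\le e^{9D}$.*

*Proof.* We have $1\le L_i\le D$, so $b_iL_i\le2D$ for $i=1,2$. There are at most $(G+1)^{b_1}\le e^{2D}$ ways to choose at most $b_1$ groups. Also $b_1T/b_2\le2L_2T/L_1\le e^{2L_2}$. Hence the chosen groups contain at most

$$
\big(e\,(1\vee b_1T/b_2)\big)^{b_2}\le e^{3L_2b_2}\le e^{6D}
$$

subsets of size at most $b_2$. In total, $|\mathcal F_D|\le1+e^{2D}+e^{8D}\le e^{9D}$. $\square$

**Proof of Lemma 3.1.** The two counting statements follow from the definition of $S_\varepsilon$. Let $r>0$ and $i=\lfloor s\varepsilon^{-\rho}\rfloor\ge s\varepsilon^{-\rho}/2$. Since $2/r-1=1/\rho$,

$$
\sum_{g>i}\|\mathbf v_{[g]}\|^2\le s^{1/\rho}\int_i^\infty x^{-2/r}\,dx=\rho\,(s/i)^{1/\rho}\le\rho\,2^{1/\rho}\varepsilon .
$$

For $r=0$ the sum is zero. The same argument applies to the entries, and adding the two tails bounds $\|\mathbf v_{S_\varepsilon^c}\|^2$.

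Lemma A.1(iii) gives $\Delta(S_\varepsilon)\le\Delta(s_\varepsilon,k_\varepsilon)$. With $B=\varepsilon^{-(\rho\vee\rho')}$ we have $s\le s_\varepsilon\le Bs$ and $k_\varepsilon\le Bk$. Therefore $\varphi_G(s_\varepsilon)\le B\varphi_G(s)$ and $\varphi_{s_\varepsilon T}(k_\varepsilon)\le\varphi_{BsT}(Bk)=B\varphi_{sT}(k)$. $\square$

## Appendix B: Proofs of the Upper Bounds

### B.1 One update

**Lemma B.1.** *Let $D\ge1$, and let $\mathbf u$ be a fixed unit vector with $a=a(\mathbf u)$. Suppose that $n_0a/(1+a)\ge C_0D$ for a sufficiently large constant $C_0$. Let $\mathbf u^+$ be the result of one update on $n_0$ samples. Then with probability at least $1-4e^{-6D}-e^{-t}$, for all $S\subseteq[p]$,*

$$
d(\mathbf v,\mathbf u^+)\le6\|\mathbf v_{S^c}\|^2+C\,\frac{1+a}{n_0\lambda^2a}\big(\Delta(S)+t\big).
$$

*Proof.* Write $\mathbf X=\lambda\mathbf q\mathbf v^\top+\mathbf Z$ and $\varsigma^2=(1+a)/n_0$. The vector to be thresholded is $\mathbf y=\theta\mathbf v+\boldsymbol\xi$, where

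$$
\theta=\lambda\,\mathbf q^\top\mathbf X\mathbf u/n_0,\qquad\boldsymbol\xi=\mathbf Z^\top\mathbf X\mathbf u/n_0-\mathbf u .
$$

Here $\mathbb E\boldsymbol\xi=0$ and $|\mathbb E\theta|=\lambda\sqrt a$. By (A.1), $|\theta-\mathbb E\theta|\le C\lambda\varsigma\sqrt D$ outside an event of probability $2e^{-6D}$. Applying (A.1) also to $\|\mathbf X\mathbf u\|^2$, we see that the event

$$
\mathcal E=\Big\{\theta^2\ge\frac{\lambda^2a}4,\ \ \frac{\varsigma^2}2\le\frac{\|\mathbf X\mathbf u\|^2}{n_0^2}\le2\varsigma^2\Big\}
$$

has probability at least $1-4e^{-6D}$.

*Noise bound.* We claim that, for every fixed unit vector $\mathbf w$ and every $y>0$,

$$
\mathbb P\big(\mathcal E\cap\{|\langle\mathbf w,\boldsymbol\xi\rangle|>C\varsigma\sqrt y\}\big)\le2e^{-y}. \tag{B.1}
$$

For $y\le n_0$ this is (A.1). For $y>n_0$, (A.1) gives $\|\mathbf Z\mathbf w\|^2\le Cy$ with probability at least $1-2e^{-y}$. On $\mathcal E$ we then have $|\langle\mathbf w,\boldsymbol\xi\rangle|\le\sqrt2\,\varsigma\|\mathbf Z\mathbf w\|+1\le C\varsigma\sqrt y$, because $\varsigma\sqrt y\ge1$.

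For each nonempty $S$, take a $1/2$-net of the unit sphere of $\mathbb R^S$ with at most $5^{|S|}$ points. Apply (B.1) to its points with $y=4\Delta(S)+t$. By Lemma A.1(i), $2\cdot5^{|S|}\le e^{2\Delta(S)}$. By Lemma A.1(ii), outside an event of probability $e^{-t}$, the event $\mathcal E$ therefore implies

$$
\|\boldsymbol\xi_S\|^2\le C_1\varsigma^2(\Delta(S)+t)\quad\text{for all }S. \tag{B.2}
$$

The constant $C_1$ depends only on $K$. Set $\kappa_0=8C_1$. On $\mathcal E$, the thresholding level $\eta$ lies between $4C_1\varsigma^2$ and $2\kappa\varsigma^2$.

*Basic inequality.* Put $\boldsymbol\mu=\theta\mathbf v$. The pair $(\hat S,\hat{\boldsymbol\mu})$ minimizes $\|\mathbf y-\mathbf b\|^2+\eta\Delta(S)$ over sets $S$ and vectors $\mathbf b$ supported on $S$. Comparing it with $(S,\boldsymbol\mu_S)$ gives

$$
\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2+\eta\Delta(\hat S)\le\|\boldsymbol\mu_{S^c}\|^2+\eta\Delta(S)+2\langle\boldsymbol\xi,\hat{\boldsymbol\mu}-\boldsymbol\mu_S\rangle .
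$$

The last term is at most

$$
4\|\boldsymbol\xi_{S\cup\hat S}\|^2+\tfrac12\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2+\tfrac12\|\boldsymbol\mu_{S^c}\|^2 .
$$

By (B.2) and subadditivity, $4\|\boldsymbol\xi_{S\cup\hat S}\|^2\le\eta(\Delta(S)+\Delta(\hat S)+t)$. Hence

$$
\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2\le3\theta^2\|\mathbf v_{S^c}\|^2+4\eta(\Delta(S)+t).
$$

Finally, $d(\mathbf v,\mathbf u^+)\le2\|\hat{\boldsymbol\mu}/\theta-\mathbf v\|^2$. This also holds when $\hat{\boldsymbol\mu}=0$, since $d\le2$. The bounds on $\theta^2$ and $\eta$ complete the proof. $\square$

### B.2 One seed

A seed may have many more coordinates than there are samples. Its singular vector need not then be well correlated with $\mathbf v_F$. The next lemma shows that $a(\mathbf u_F)$ is nevertheless large enough for Lemma B.1.

**Lemma B.2.** *Let $l=|F|$, $\nu=\lambda\|\mathbf v_F\|$ and $D\ge1$. There are constants $M_0\ge1$ and $c>0$ such that, if $n_0\ge M_0D$ and $n_0\nu^4\ge M_0(l+D)$, then $a(\mathbf u_F)\ge c\,(1\wedge\nu^2)$ with probability at least $1-6e^{-6D}$.*

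*Proof.* Identify vectors supported on $F$ with vectors in $\mathbb R^l$. The reduced data matrix is $\mathbf Y=\nu\mathbf q\mathbf w^\top+\mathbf Z$, where $\mathbf w=\mathbf v_F/\|\mathbf v_F\|$, and $a(\mathbf u_F)=\nu^2\langle\mathbf u_F,\mathbf w\rangle^2$. We use three concentration bounds, each with $t=6D$. The first two, from (A.1), give

$$
n_0/2\le\|\mathbf q\|^2\le2n_0,\qquad\|\mathbf Z\mathbf w\|^2\le2n_0 .
$$

*Case $l\le n_0$.* Put $\beta=(l+D)/n_0$, so that $\beta\le2\wedge(\nu^4/M_0)$. Applying (A.2) to the matrix $[\mathbf q,\mathbf Z]$ bounds both $\|\mathbf Z^\top\mathbf q\|$ and $\|\mathbf Z^\top\mathbf Z-n_0\mathbf I\|$ by $Cn_0\sqrt\beta$. Thus

$$
\mathbf Y^\top\mathbf Y-n_0\mathbf I=\nu^2\|\mathbf q\|^2\mathbf w\mathbf w^\top+\mathbf E,\qquad\|\mathbf E\|\le C(1+\nu)n_0\sqrt\beta .
$$

The quadratic form of this matrix is at least as large at $\mathbf u_F$ as at $\mathbf w$. Therefore

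$$
1-\langle\mathbf u_F,\mathbf w\rangle^2\le\frac{2\|\mathbf E\|}{\nu^2\|\mathbf q\|^2}\le C\Big(\frac{\sqrt\beta}{\nu^2}+\frac{\sqrt\beta}{\nu}\Big)\le C\big(M_0^{-1/2}+M_0^{-1/4}\big).
$$

For large $M_0$ this gives $a(\mathbf u_F)\ge\nu^2/2$.

*Case $l>n_0$.* Now $\nu^4\ge M_0$ and $\sqrt{ln_0}\le n_0\nu^2/\sqrt{M_0}$. Applying (A.2) to $\mathbf Z^\top$ gives $\|\mathbf Z\mathbf Z^\top-l\mathbf I\|\le C\sqrt{ln_0}$. Hence $\|\mathbf Z\|^2\le l+C\sqrt{ln_0}$, while

$$
\|\mathbf Y\|^2\ge\frac{\|\mathbf Y^\top\mathbf q\|^2}{\|\mathbf q\|^2}=\nu^2\|\mathbf q\|^2+2\nu\,\mathbf q^\top\mathbf Z\mathbf w+\frac{\|\mathbf Z^\top\mathbf q\|^2}{\|\mathbf q\|^2}\ge\frac{n_0\nu^2}2-4n_0\nu+l-C\sqrt{ln_0}.
$$

For large $M_0$ it follows that $\|\mathbf Y\|^2-\|\mathbf Z\|^2\ge n_0\nu^2/4$. We also have

$$
\|\mathbf Y\|=\|\mathbf Y\mathbf u_F\|\le\|\mathbf q\|\sqrt{a(\mathbf u_F)}+\|\mathbf Z\|,\qquad(\|\mathbf Y\|+\|\mathbf Z\|)^2\lesssim n_0\nu^2+l .
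$$

Combining these inequalities gives

$$
a(\mathbf u_F)\ge\frac{(\|\mathbf Y\|-\|\mathbf Z\|)^2}{2n_0}\gtrsim\frac{n_0\nu^4}{n_0\nu^2+l}\ge\frac12\Big(\nu^2\wedge\frac{n_0\nu^4}{l}\Big)\ge\frac12. \qquad\square
$$

### B.3 Proof of Theorem 3.1

Let $\nu=\lambda\|\mathbf v_F\|\le\lambda$. For large $M$ we have $n_0\ge n/8$, and the hypotheses give

$$
n(1\wedge\nu^4)\ge MD. \tag{B.3}
$$

At each stage we condition on the data matrices already used.

*Reduced PCA.* By Lemma B.2, $a_*=a(\mathbf u_F)$ satisfies $a_*/(1+a_*)\gtrsim1\wedge\nu^2$.

*Selection.* Apply (A.1) with $t=15D$ and take a union bound over $\mathcal F$. With probability at least $1-2e^{-6D}$, every $F'\in\mathcal F$ satisfies

$$
\Big|\frac{\|\mathbf X_2\mathbf u_{F'}\|^2}{n_0(1+a(\mathbf u_{F'}))}-1\Big|\le\zeta,\qquad\zeta=C\sqrt{D/n_0}\le CM^{-1/2}(1\wedge\nu^2).
$$

The selected vector $\mathbf u$ therefore has $a(\mathbf u)\ge a_*-2\zeta(1+a_*)$. For large $M$ this is at least $a_*/2$.

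*First update.* By (B.3), Lemma B.1 applies. With $S=S_0$ and $t=6D$, it bounds the error after the first update by

$$
\frac12+C\,\frac{\Delta(S_0)+D}{n\lambda^2(1\wedge\nu^2)}\le\frac12+\frac CM\le1 .
$$

Here we used (3.4), (B.3) and $\lambda^2(1\wedge\nu^2)\ge1\wedge\nu^4$. The updated vector thus has $a\ge\lambda^2/2$.

*Second update.* Lemma B.1 applies again by (B.3), and now $(1+a)/(n_0\lambda^2a)\lesssim\sigma_n^2$. This gives (3.5).

The total failure probability is at most $17e^{-6D}+e^{-t}\le e^{-2D}+e^{-t}$. $\square$

### B.4 Proofs of Theorem 3.2 and Remark 3.1

Write $\Delta=\Delta(s,k)$ and $A=sL_1$. Since $d\le2$, we may assume that $\varepsilon_*\le c_1$ for a small constant $c_1\le1/2$. Then $\sigma_n^2\Delta\le\varepsilon_*$, so

$$
n\lambda^2\wedge n\lambda^4\ge\sigma_n^{-2}\ge\Delta/c_1. \tag{B.4}
$$

Apply Lemma 3.1 with $\varepsilon$ equal to a small constant. We obtain a set $S_0$ with $\|\mathbf v_{S_0^c}\|^2\le1/12$ and $\Delta(S_0)\lesssim\Delta$. It meets $s_0\lesssim s$ groups and has $k_0\lesssim k$ elements. Define

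$$
R(F)=\frac{|F|+D}{\|\mathbf v_F\|^4}+\frac{\Delta}{\|\mathbf v_F\|^2}.
$$

In view of (B.4), condition (3.4) holds whenever $n\lambda^4$ exceeds a sufficiently large multiple of $R(F)$. We bound $R(F)$ for each type of seed.

*The full set.* We have $R([p])=p+D+\Delta$.

*Unions of groups.* Divide the groups that meet $S_0$ into at most $1+s_0/b_1$ batches, each containing at most $b_1\wedge s_0$ groups. Let $F$ be the union of the batch on which $\mathbf v$ has the largest norm. Then

$$
\|\mathbf v_F\|^{-2}\lesssim1+\frac{s_0}{b_1}\lesssim1+\frac AD,\qquad|F|\,\|\mathbf v_F\|^{-2}\lesssim T(b_1\wedge s_0)\Big(1+\frac{s_0}{b_1}\Big)\lesssim sT .
$$

Since $\Delta\le A+sT$,

$$
R(F)\lesssim(sT+A+D)\Big(1+\frac AD\Big)=\frac{Q^2+(A+D)^2}{D}\lesssim D+\frac{(A+Q)^2}{D}.
$$

*Small sets in few groups.* List the elements of $S_0$ group by group. Cut the list after every $b_1$th group and after every $b_2$th element. This produces at most $1+s_0/b_1+k_0/b_2$ nonempty pieces, all belonging to $\mathcal F_D$. Let $F$ be the piece on which $\mathbf v$ has the largest norm, and put $H=A+kL_2$. Then $\|\mathbf v_F\|^{-2}\lesssim1+H/D$, $|F|\le2D$ and $\Delta\le2H$. Hence

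$$
R(F)\lesssim D\Big(1+\frac HD\Big)^2+H\Big(1+\frac HD\Big)\lesssim D+\frac{(A+kL_2)^2}{D}.
$$

Together these bounds give $\min_{F\in\mathcal F_D}R(F)\lesssim N_D^++D+\Delta$. By (3.6), (B.4) and Lemma A.2, Theorem 3.1 applies when $C$ is large and $c_1$ is small.

In (3.5), take $t=2\log(ep)\le2\Delta$ and $S=S_\varepsilon$ with $\varepsilon=2\varepsilon_*$. By (3.2), $\sigma_n^2\Delta(s_\varepsilon,k_\varepsilon)<\varepsilon$. Lemma 3.1 then gives $d(\mathbf v,\hat{\mathbf v})\lesssim\varepsilon_*$, with failure probability at most $2(ep)^{-2}\le p^{-2}$.

For Remark 3.1, the best singleton has $\|\mathbf v_F\|^{-2}\lesssim k$, so $R(F)\lesssim k^2D+k\Delta\lesssim k^2D$. The best single group has $\|\mathbf v_F\|^{-2}\lesssim s$, so $R(F)\lesssim s^2(T+D)$. The rest of the argument is unchanged. $\square$

### B.5 Proof of Corollary 3.1

Take $D=\log(ep)=o(n)$. Because the entrywise radius is bounded, some set $S_0$ of bounded size has $\|\mathbf v_{S_0^c}\|^2\le1/12$. Then $\Delta(S_0)=O(D)$, and the largest entry of $\mathbf v$ is bounded away from zero. So (3.4) holds for a singleton when $n$ is large.

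In (3.5), take $t=2\log G$, and let $S$ be the union of the groups with norm at least $\alpha_n$. Each such group contributes at most $L_1+T\lesssim\log G$ to $\Delta(S)$. Therefore

$$
\|\mathbf v_{S^c}\|^2+\sigma_n^2\Delta(S)\lesssim\sum_{g=1}^G\big(\alpha_n^2\wedge m_G^2g^{-2/r}\big)\lesssim G\alpha_n^2\wedge m_G^r\alpha_n^{2-r}.
$$

For singleton seeds the vectors $\mathbf u_F$ are coordinate vectors, so selection costs $O(np)$. Each update costs $O(np+p\log p)$. $\square$

## Appendix C: Proofs of the Lower Bounds

For admissible $(s,k)$ with $s\mid k$, define a prior $\pi_{s,k}$ as follows. Choose $s$ groups uniformly at random. In each of them, independently choose $k/s$ coordinates uniformly at random. Give the chosen coordinates independent, equally likely values $\pm k^{-1/2}$.

For independent $\mathbf w,\mathbf w'\sim\pi_{s,k}$, write $W=\langle\mathbf w,\mathbf w'\rangle$. Given the two supports, $kW$ is a sum of independent signs, one for each common coordinate.

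### C.1 Proof of Theorem 3.3

**Lemma C.1.** *For every $\mathbf b\in\mathbb R^p$, $\pi_{s,k}(\|\mathbf w-\mathbf b\|\le1/2)\le e^{-\Delta(s,k)/88}$.*

*Proof.* The square of this probability is at most $\mathbb P(\|\mathbf w-\mathbf w'\|\le1)=\mathbb P(W\ge1/2)$. Call the latter $e^{-y}$. Hoeffding's inequality gives $y\ge k/8$.

The event $W\ge1/2$ requires at least $s/2$ common groups and at least $k/2$ common coordinates. Any $j$ given groups are all active in $\mathbf w$ with probability at most $(s/G)^j$. Any $j$ given coordinates are all active with probability at most $(k/(sT))^j$. Union bounds give

$$
e^{-y}\le2^s\Big(\frac sG\Big)^{s/2},\qquad e^{-y}\le2^k\Big(\frac k{sT}\Big)^{k/2}.
$$

Since $s\le k$, we conclude that $\Delta(s,k)\le4y+(2+4\log2)k\le44y$. $\square$

We now perturb a coordinate vector, as in Vu and Lei (2012). Put $\varepsilon=\varepsilon_*/2$, $\bar\Delta=\Delta(s_\varepsilon,k_\varepsilon)$ and $\gamma^2=\varepsilon/4000$. Then $\varepsilon\le\sigma_n^2\bar\Delta$. If $1-v_1^2\le\gamma^2$, the formula for the divergence between Gaussian laws gives

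$$
\mathrm{KL}(\mathbb P_{\mathbf v}\,\|\,\mathbb P_{\mathbf e_1})=\frac{1-v_1^2}{2\sigma_n^2}\le\frac{\bar\Delta}{8000}. \tag{C.1}
$$

*Case $\bar\Delta<4000$.* The vectors $\mathbf e_1$ and $\sqrt{1-\gamma^2}\,\mathbf e_1+\gamma\mathbf e_2$ belong to the class, because $s\ge2$. Their distance $d$ is $2\gamma^2$. By (C.1) and Pinsker's inequality, the corresponding laws are within total variation $1/2$. Since $\sqrt d$ satisfies the triangle inequality, any estimator has error at least $\gamma^2/2$ with probability at least $1/4$ under one of the two laws.

*Case $\bar\Delta\ge4000$.* Let $s'=\lfloor s_\varepsilon/2\rfloor$ and $k'=s'\lfloor k_\varepsilon/s_\varepsilon\rfloor$. This pair is admissible, and

$$
s_\varepsilon/3\le s'\le s_\varepsilon-1,\qquad k_\varepsilon/6\le k'\le k_\varepsilon-1,\qquad\Delta(s',k')\ge\bar\Delta/6 .
$$

Draw $\mathbf w\sim\pi_{s',k'}$, and let $\mathbf w^\circ$ be $\mathbf w$ with its first coordinate set to zero. Define

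$$
\mathbf v(\mathbf w)=\sqrt{1-\gamma^2\|\mathbf w^\circ\|^2}\,\mathbf e_1+\gamma\mathbf w^\circ .
$$

We check that this vector lies in the class. It has at most $s_\varepsilon$ nonzero groups, which suffices for the group constraint when $r=0$. All groups but one have squared norm at most $\gamma^2/s'\le\varepsilon/s_\varepsilon$. For $r>0$, the inequality $s_\varepsilon\le s\varepsilon^{-\rho}$ gives $\varepsilon/s_\varepsilon\le s^{-1}(s/s_\varepsilon)^{2/r}$. This verifies (3.1) for $g\ge2$, and the case $g=1$ holds for every unit vector. The entries are checked in the same way, using $\gamma^2/k'\le\varepsilon/k_\varepsilon$.

Fix a unit vector $\mathbf u$. We have $d(\mathbf v,\mathbf u)\ge\min_\pm\|\mathbf v\pm\mathbf u\|^2$, and $w_1$ takes at most three values. So the event $d(\mathbf v(\mathbf w),\mathbf u)\le\gamma^2/4$ confines $\mathbf w$ to a union of six balls of radius $1/2$. By Lemma C.1, its prior probability is at most $\beta=6e^{-\bar\Delta/528}$.

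Fano's inequality, in the form given by Duchi and Wainwright (2013), bounds the probability that any estimator achieves this accuracy by $(I+\log2)/\log(1/\beta)$. Here $I$ is the mutual information between $\mathbf w$ and the data. By (C.1), $I\le\bar\Delta/8000$, so the probability is at most

$$
\frac{\bar\Delta/8000+\log2}{\bar\Delta/528-\log6}\le\frac14 .
$$

The theorem follows in both cases with $c=1/32000$. $\square$

### C.2 Proof of Theorem 3.4

Write $H^-(k)=(DN_D^-)^{1/2}$, displaying the dependence on $k$.

**Lemma C.2.** *If $s\mid k$, there is $\tau_*\ge H^-(k)/3$ such that $\log\mathbb Ee^{\tau W}\le D\tau^2/\tau_*^2$ for $0\le\tau\le\tau_*$.*

*Proof.* Let $J$ be the size of the intersection of two independent uniform $b$-subsets of an $N$-set. For $x\ge1$,

$$
\mathbb Ex^J=\sum_j\mathbb E\binom Jj(x-1)^j\le\sum_j\binom bj\Big(\frac bN\Big)^j(x-1)^j\le\exp\Big(\frac{b^2}N(x-1)\Big). \tag{C.2}
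$$

Let $\psi(\tau)=\mathbb E[\cosh(\tau/k)^J]$, with $b=k/s$ and $N=T$. This is the moment generating function of the contribution to $W$ from one common group. From $J\le k/s$ and (C.2),

$$
\log\psi(\tau)\le\min\Big\{\frac\tau s,\ \frac{k^2}{s^2T}\big(\cosh(\tau/k)-1\big)\Big\}. \tag{C.3}
$$

If $J_G\le s$ is the number of common groups, then $\mathbb Ee^{\tau W}=\mathbb E[\psi(\tau)^{J_G}]$. By (C.2) and (C.3), $\log\mathbb Ee^{\tau W}$ is bounded by each of

$$
f_1(\tau)=\frac{s^2}G\big(\psi(\tau)-1\big),\qquad f_2(\tau)=\frac{k^2}{sT}\big(\cosh(\tau/k)-1\big).
$$

Both are power series in $\tau^2$ with nonnegative coefficients and no constant term. Hence $f_i(\tau)/\tau^2$ is nondecreasing for $\tau>0$. Set

$$
\tau_1=s\Lambda,\qquad\tau_2=k\log\Big(1+\frac{s\sqrt{T\Lambda}}k\Big),\qquad\tau_3=k\log\Big(1+\frac{\sqrt{sTD}}k\Big).
$$

We use $\cosh(\log(1+y))-1\le y^2/2$ for $y\ge0$. By (C.3), $\log\psi\le\Lambda$ at $\tau_1$ and at $\tau_2$, so $f_1\le D$ at both points. Also $f_2(\tau_3)\le D$. The stated bound therefore holds with $\tau_*=\max_i\tau_i$. Finally, $H^-(k)\le\tau_1+\tau_2+\tau_3$, by subadditivity of $\sqrt{y}$ and $\log(1+y)$. $\square$

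Take $\pi=\pi_{s,k'}$ with $k'=s\lfloor k/s\rfloor\in[k/2,k]$. Then $H^-(k')\ge H^-(k)/2$, so Lemma C.2 holds with $\tau_*^2\ge DN_D^-/36$. The law of $W$ is symmetric. For $1\le j\le D$, choosing $\tau=\tau_*\sqrt{j/D}$ gives

$$
\mathbb EW^{2j}\le\frac{(2j)!}{\tau^{2j}}\,\mathbb Ee^{\tau W}\le(2j)!\,\Big(\frac{36e}{jN_D^-}\Big)^j. \tag{C.4}
$$

The rest is the Hermite calculation of Kunisky, Wein and Bandeira (2019). The data matrix is $\mathbf B+\mathbf Z$ with $\mathbf B=\lambda\mathbf q\mathbf v^\top$. Let $h_\alpha$ be the orthonormal Hermite polynomials under $\mathbb P_0$. They satisfy $\mathbb E[h_\alpha(\mathbf B+\mathbf Z)\mid\mathbf B]=\mathbf B^\alpha/\sqrt{\alpha!}$. Expanding $f$ in this basis and applying Cauchy–Schwarz gives

$$
\big(\mathbb E_{\mathbf v\sim\pi}\mathbb E_{\mathbf v}f-\mathbb E_0f\big)^2\le\operatorname{Var}_0(f)\sum_{1\le|\alpha|\le D}\frac{(\mathbb E\mathbf B^\alpha)^2}{\alpha!}=\operatorname{Var}_0(f)\sum_{1\le i\le D}\frac{\mathbb E\langle\mathbf B,\mathbf B'\rangle^i}{i!},
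$$

where $\mathbf B'$ is an independent copy of $\mathbf B$. Since $\langle\mathbf B,\mathbf B'\rangle=\lambda^2\langle\mathbf q,\mathbf q'\rangle W$, the odd terms vanish. For $2j\le D\le n$,

$$
\mathbb E\langle\mathbf q,\mathbf q'\rangle^{2j}=\frac{(2j)!}{2^jj!}\prod_{i=0}^{j-1}(n+2i)\le\frac{(2j)!}{j!}\,n^j .
$$

By (C.4) and $(2j)!/j!\le(2j)^j$, the sum is at most

$$
\sum_{1\le j\le D/2}\frac{(n\lambda^4)^j}{j!}\,\mathbb EW^{2j}\le\sum_{j\ge1}\Big(\frac{72e\,n\lambda^4}{N_D^-}\Big)^j\le\frac{400\,n\lambda^4}{N_D^-}. \qquad\square
$$

### C.3 Proof of Proposition 3.1

Put $H^+=sL_1+\min\{kL_2,Q\}$, $H^-=(DN_D^-)^{1/2}$ and $\omega=1\wedge(\Lambda/L_1)$. Then $\sqrt{sT(s\Lambda+D)}\ge\omega Q$. Since $k\log(1+y/k)\ge(k\wedge y)\log2$ for $y\ge0$,

$$
H^-\gtrsim\omega sL_1+\min\{k,\omega Q\}\ge(\omega\wedge L_2^{-1})H^+. \tag{C.5}
$$

(a) Recall that $L_1,L_2\le\log(ep)$. If $s^2\le DG$, then $\omega\ge(\log2)/L_1$, and (C.5) suffices. If $s^2>DG$, then $\Lambda\ge(\log2)DG/s^2$, so $s^2T\Lambda\gtrsim Dp$. Hence $N_D^-\gtrsim p\wedge(k^2/D)$. The claim follows because $H^+\le2k\log(ep)$.

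(b) Here $\Lambda\ge\log(1+G^\delta)\ge\delta L_1/3$, so $\omega\ge\delta/3$. Now apply (C.5).

(c) By concavity, $H^-\ge\omega\big(sL_1+k\log(1+Q/k)\big)$. If $k\ge Q$, then $k\log(1+Q/k)\ge Q\log2$. If $k\le Qe^{-\delta L_2}$, then $k\log(1+Q/k)\ge\delta kL_2$. In either case $H^-\gtrsim\delta^2H^+$. $\square$
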